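# On the algebraic structure of the constant-input reachable sets of tanh recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $d$ nodes driven by $k$ constant inputs reaches, at a given time, a set of dimension at most $k$. This paper determines all polynomial equations satisfied by that set for Hopfield-type networks with tanh activation. When the inputs directly actuate $k$ nodes, its Zariski closure is an explicit affine subspace, equal to the affine hull of the states reachable with arbitrary time-varying inputs. This holds for all weights, initial states and horizons. In particular, if the decay rates are distinct and every node lies downstream of one actuated node, then the curve traced by that single constant input lies on no algebraic hypersurface. For a general input matrix, we compute the closure at all but countably many horizons. The proofs continue the response to large complex inputs, where the poles of tanh let a constant input reproduce switching signals. As an application, the dose–response curve of one stimulated node at one instant determines a strongly connected network without synchronized nodes, up to relabeling and sign changes, among tanh networks of no larger size.

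**Index Terms.** Constant inputs, reachable sets, recurrent neural networks, analytic continuation, neurostimulation.

## I. Introduction

Many stimulation protocols, including transcranial direct current stimulation, hold a few currents fixed for a prescribed time. Tamekue, Chen and Ching [1] studied such protocols for Hopfield-type networks [2]. With tanh activation, node $i$ of the model evolves as

$$
\dot x_i=-\alpha_ix_i+\sum_{j=1}^dW_{ij}\tanh x_j+\sum_{j=1}^kb_{ij}u_j,\qquad x_i(0)=x_i^0, \tag{1}
$$

where $\alpha_i>0$ is a decay rate, $W$ is the connectivity matrix and $B=(b_{ij})$ is the input matrix. Let $x(t;u)$ be the solution for a constant $u\in\mathbb R^k$. The *c-reachable set* at horizon $T>0$ is

$$
\mathcal R_c(T,x^0)=\{x(T;u):u\in\mathbb R^k\}.
$$

For the canonical matrix $B=[e_1\ \cdots\ e_k]$ of network neuroscience [3], this set is approximated in [1, Sec. III-D], for small $T$, by an affine subspace of dimension $k$. Its structure and effective dimension for general $B$ are left there for future work. The subsequent papers [4], [5] address synthesis for neural fields and for time-varying inputs.

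We ask which equations $\mathcal R_c(T,x^0)$ satisfies exactly. In particular, *can a linear or polynomial readout of $x(T)$ be insensitive to every constant input and yet respond to a time-varying one?* In a controllable linear network with $k<d$, such readouts always exist.

We prove that for (1) with canonical $B$ they never do. The smallest algebraic set containing $\mathcal R_c(T,x^0)$ is an affine subspace that contains every state reachable at time $T$ (Theorem III.3). No genericity, contraction or non-resonance condition is needed. The dimension of this subspace does not depend on $T$ and can equal $d$ when $k=1$. For arbitrary $B$, the closure is again an explicit affine subspace, except possibly at countably many horizons (Theorem III.6).

Earlier accessibility and controllability theorems for recurrent networks [6], [7] concern $\dot x=\sigma(Ax+Bu)$ and use time-varying inputs. So does the theorem of Albertini and Sontag [8] that input–output behavior generically determines the weights. Restricting to constant inputs can lose information: for generic bilinear systems, even the full time courses of all step responses do not determine the behavior [9]. In contrast, Theorem III.7 recovers a tanh network from the single function $u\mapsto x_1(T;u)$. It assumes strong connectivity and no synchronized nodes, and uniqueness holds among networks of no larger size.

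Several ideas are borrowed. Sussmann [10] proved the linear independence of tanh units that underlies Lemma II.2. Fefferman [11] reconstructed feedforward tanh networks from complex singularities. Monodromy is a known route to the independence of iterated integrals [12]. To our knowledge, the new step is to continue a nonlinear trajectory past a growing number of poles while it stays close to a real switched trajectory.

Section II splits the solution and defines the relevant subspace. Section III contains the main theorems, Section IV gives comments and an example, and Section V concludes. The technical proofs are in the Appendices.

**Notation.** The Zariski closure $\operatorname{Zar}E$ of $E\subset\mathbb R^d$ is the common zero set of the real polynomials vanishing on $E$. If it is an affine subspace, it is the affine hull of $E$. The set of states reachable at time $T$ with integrable inputs is $\mathcal R(T,x^0)$. The graph of the network has an edge $j\to i$ when $W_{ij}\ne0$. A node is *actuated* if its row of $B$ is nonzero. "Analytic" means real-analytic, and $\mathrm i$ is the imaginary unit.

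## II. Splitting of solutions

**Assumptions II.1.** Throughout, $D=\operatorname{diag}(\alpha_i)$ with $\alpha_i>0$, and $f(x)=(\tanh x_1,\dots,\tanh x_d)^\top$. The matrices $W$, $B$ and the state $x^0$ are arbitrary unless we say otherwise.

Let $\phi_t$ be the flow of $-Dx+Wf(x)$, which is complete and analytic. Set

$$
\bar x_t=\phi_t(x^0),\qquad \Theta_t=\int_0^te^{-sD}ds,\qquad K=\operatorname{Im}[B,DB,\dots,D^{d-1}B].
$$

Every solution of (1) splits as $x=y+\xi$, where $\xi(t)=\int_0^te^{-(t-s)D}Bu(s)\,ds\in K$ and

$$
\dot y=F_\xi(y):=-Dy+Wf(y+\xi),\qquad y(0)=x^0. \tag{2}
$$

For constant $u$ we have $\xi(t)=\Theta_tBu$, and the solution $y(t;u)$ of (2) is analytic on $\mathbb R\times\mathbb R^k$. We also consider (2) with an arbitrary measurable $\xi(\cdot)$ taking values in $K$.

For $y\in\mathbb R^d$ and a subspace $U\subset\mathbb R^d$, put

$$
S(y,U)=\operatorname{span}\{f(y+z)-f(y):z\in U\}.
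$$

This space is described by a signed version of the synchrony patterns of [13]. Call a node $j$ *active* if $z_j\ne0$ for some $z\in U$. Given a nonempty set $M\subset\mathbb R^d$, two active nodes $i,j$ are *linked on* $M+U$ if $x_i=\epsilon x_j$ for all $x\in M+U$, with a fixed sign $\epsilon$. This is an equivalence relation. Each class $C$ has a signed indicator $\mathbf 1_C=\sum_{j\in C}\epsilon_je_j$, where $\epsilon_j$ is the sign linking $j$ to a chosen member of $C$.

The next lemma is proved in Appendix A.

**Lemma II.2.**

1. *$S(y,U)$ is spanned by the signed indicators of the classes on $y+U$.*
2. *For $\kappa\in\mathbb R^d$, $S(y,\mathbb R\kappa)$ is spanned by the residues of the meromorphic function $\tau\mapsto f(y+\tau\kappa)$.*
3. *Let $M$ be the image of a connected analytic manifold under an analytic map $g$. For $p$ in a dense subset of the manifold, the classes on $g(p)+U$ are the classes on $M+U$.*

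**Definition 1.** The *synaptic subspace* $Y$ is the smallest subspace of $\mathbb R^d$ such that

$$
DY\subset Y,\qquad WS(\bar x_t,K+Y)\subset Y\quad\text{for all }t\in\mathbb R. \tag{3}
$$

It exists because (3) holds for $\mathbb R^d$ and is preserved by intersections.

The difference $v=y-\bar x_t$ solves $\dot v=-Dv+W[f(\bar x_t+v+\xi)-f(\bar x_t)]$. The right side lies in $Y$ whenever $v\in Y$. Hence every solution of (2) satisfies

$$
y(t)\in\bar x_t+Y, \tag{4}
$$

and therefore

$$
\mathcal R(T,x^0)\subset\bar x_T+K+Y,\qquad \mathcal R_c(T,x^0)\subset\bar x_T+\Theta_T\operatorname{Im}B+Y. \tag{5}
$$

Under a mild condition, $Y$ is a Kalman subspace. Let $J$ consist of the actuated nodes and all nodes reachable from them by directed paths. Let $W_J$ collect the columns of $W$ indexed by $J$, and put $\mathbb R^J=\operatorname{span}\{e_j:j\in J\}$.

**Proposition II.3.** *If the pairs $(\alpha_j,|x_j^0|)$, $j\in J$, are distinct, then*

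$$
Y=\operatorname{Im}[W_J,DW_J,\dots,D^{d-1}W_J]. \tag{6}
$$

*If the rates $\alpha_j$, $j\in J$, are distinct, then $K+Y=\mathbb R^J$.*

*Proof.* Let $Y'$ be the right side of (6). Since $K+Y'\subset\mathbb R^J$, the space $Y'$ satisfies (3). Thus $Y\subset Y'$, and the active nodes of $K+Y$ lie in $J$.

If $i,j$ are linked on $x^0+K+Y$, then $|x^0_i|=|x^0_j|$. Also $\alpha_i=\alpha_j$, because $K+Y$ is $D$-invariant. So all classes are singletons. Lemma II.2 and (3) at $t=0$ then give $We_j\in Y$ for every active $j$.

It follows that the set of active nodes contains the actuated nodes and is closed under outgoing edges. It therefore equals $J$, and $Y'\subset Y$. Finally, when the rates are distinct, every $D$-invariant subspace of $\mathbb R^J$ is a coordinate subspace. ∎

**Remark II.4.** If $x^0=0$, no distinctness is needed to compute $Y$. The recursion $Y_0=\{0\}$, $Y_{n+1}=Y_n+DY_n+WS(0,K+Y_n)$ reaches $Y$ in at most $d$ steps, each of which is linear algebra by Lemma II.2.

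## III. The Zariski closure of the c-reachable set

We first show that (4) is the only analytic constraint on (2) when $\xi$ may switch freely. For $\xi\in K$, let $X_\xi=\partial_t+F_\xi(y)\cdot\nabla_y$, a vector field on $\mathbb R\times\mathbb R^d$. The following result is proved in Appendix A.

**Proposition III.1.**

1. *Let $P$ be analytic on $\mathbb R\times\mathbb R^d$. Suppose that $X_{\xi_1}\cdots X_{\xi_p}P(0,x^0)=0$ for all $p\ge0$ and $\xi_1,\dots,\xi_p\in K$. Then $P(t,\cdot)=0$ on $\bar x_t+Y$ for every $t$.*
2. *Let $T>0$ and let $P$ be analytic on $\mathbb R^d$. If $P(y(T))=0$ for every step function $\xi:[0,T]\to K$ in (2), then $P=0$ on $\bar x_T+Y$.*

The main task is to pass from constant inputs to switching signals.

### A. The case of canonical input matrices

The mechanism is visible in the scalar function

$$
\int_0^1\tanh(\zeta z)\,dz=\zeta^{-1}\log\cosh\zeta .
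$$

Let $0<s<1$, and let $n$ and $sn$ be large integers. Continue this function from the positive real axis, cross the imaginary axis at $\mathrm i\pi sn$, and move through the left half-plane to $-\sqrt n+\mathrm i\pi n$. The value obtained tends to $2s-1$. This is the integral of the signal equal to $1$ on $[0,s]$ and to $-1$ on $[s,1]$. Each crossing thus creates one switch.

The next proposition, proved in Appendix B, carries this out in the presence of nonlinear feedback.

**Proposition III.2.** *Let $\alpha,T>0$ and $\theta(t)=(1-e^{-\alpha t})/\alpha$. Let $F:\mathbb R\times\mathbb R^q\to\mathbb R^q$ be analytic and globally Lipschitz in $y$, uniformly for $t\in[0,T]$. Let $I\subset\{1,\dots,q\}$ and $G_j\in\mathbb R^q$ for $j\in I$. From a common initial state, let $y(\cdot\,;u)$ and $y_v$ solve, respectively,*

$$
\dot y=F(t,y)+\sum_{j\in I}G_j\tanh\big(y_j+u\theta(t)\big), \tag{7}
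$$

$$
\dot y=F(t,y)+v(t)\sum_{j\in I}G_j. \tag{8}
$$

*Suppose that $P_0,\dots,P_m$ are analytic on $\mathbb R^q$ and*

$$
\sum_{r=0}^mP_r\big(y(T;u)\big)u^r=0\qquad\text{for all }u\in\mathbb R. \tag{9}
$$

*Then $P_m(y_v(T))=0$ for every measurable $v:[0,T]\to[-1,1]$.*

**Theorem III.3.** *Let $B=[e_1\ \cdots\ e_k]$. For every $D$, $W$, $x^0$ and every $T>0$,*

$$
\operatorname{Zar}\mathcal R_c(T,x^0)=\operatorname{Zar}\mathcal R(T,x^0)=\phi_T(x^0)+\operatorname{Im}B+Y. \tag{10}
$$

*Proof.* Here $K=\Theta_T\operatorname{Im}B=\operatorname{Im}B$. By (5), it suffices to show that a polynomial $p$ vanishing on $\mathcal R_c(T,x^0)$ vanishes on the right side of (10). Put $P(y,u)=p(y+\Theta_TBu)$.

For $0\le l\le k$, let $y^l$ solve (2) with $\xi=\Theta_tBu$, except that $\tanh(y_j+\xi_j)$ is replaced by a measurable signal $v_j(t)\in[-1,1]$ for each $j\le l$. Thus $y^l$ does not depend on $u_1,\dots,u_l$. We prove by induction on $l$ that

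$$
P(y^l(T),u)=0\qquad\text{for all }u\in\mathbb R^k\text{ and all }v_1,\dots,v_l. \tag{11}
$$

For $l=0$ this is the hypothesis.

Assume (11) for $l-1$. Fix $u_j$ for $j\ne l$, and fix polynomials $v_1,\dots,v_{l-1}$ that map $[0,T]$ into $[-1,1]$. The equations for $y^{l-1}$ and $y^l$ then have the forms (7) and (8), with $I=\{l\}$, $G_l=We_l$, $\alpha=\alpha_l$ and scalar input $u_l$.

Write $P=\sum_{r\le m}P_r(y)u_l^r$. Proposition III.2 gives $P_m(y^l(T))=0$ for every $v_l$. Each trajectory $y^{l-1}$ is a trajectory $y^l$, obtained by taking $v_l=\tanh(y^{l-1}_l+\xi_l)$. So the term of degree $m$ can be deleted from the identity. Repeating the argument shows that every $P_r$ vanishes at $y^l(T)$. Approximating measurable $v_1,\dots,v_{l-1}$ in $L^1$ by polynomials as above gives (11).

Every solution of (2) with $\xi(t)\in K$ is a trajectory $y^k$. By (11) and Proposition III.1(2), $P(\cdot,u)$ vanishes on $\bar x_T+Y$ for each $u$. This proves (10). ∎

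**Corollary III.4.** *Let $B=[e_1\ \cdots\ e_k]$ and let the decay rates be distinct. For every $x^0$ and $T>0$,*

$$
\operatorname{Zar}\mathcal R_c(T,x^0)=\phi_T(x^0)+\mathbb R^J .
$$

*Hence $\mathcal R_c(T,x^0)$ lies on no algebraic hypersurface if and only if every node is reachable from an actuated node.*

*Proof.* Combine Theorem III.3 with Proposition II.3. ∎

### B. The case of general input matrices

One input may now drive several nodes, whose poles can interlace or coincide. We therefore continue in time instead of in the input. The next proposition is proved in Appendix C.

**Proposition III.5.** *Let $B$ be arbitrary. Let $P(t,y,u)=\sum_{|\mu|\le m}P_\mu(t,y)u^\mu$, with each $P_\mu$ analytic on $\mathbb R\times\mathbb R^d$. Suppose that $P(t,y(t;u),u)=0$ for all $(t,u)\in\mathbb R\times\mathbb R^k$. Then $P_\mu(t,\cdot)=0$ on $\bar x_t+Y$ for all $\mu$ and $t$.*

**Theorem III.6.** *For every $D$, $W$, $B$ and $x^0$, and for all $T>0$ outside a countable set,*

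$$
\operatorname{Zar}\mathcal R_c(T,x^0)=\phi_T(x^0)+\Theta_T\operatorname{Im}B+Y. \tag{12}
$$

*The right side is the affine hull of $\mathcal R_c(T,x^0)$ for all but finitely many $T$ in each bounded interval.*

*Proof.* Fix $m\ge1$ and linear coordinates on $Y$. Let $g(\eta,u)$ be the column of all monomials of degree at most $m$ in $(\eta,u)\in Y\times\mathbb R^k$. By (4), we may define

$$
g_t(u)=g\big(y(t;u)-\bar x_t,\,u\big),\qquad H_m(t)=\int_{[0,1]^k}g_t(u)g_t(u)^\top du .
$$

The matrix $H_m$ is analytic on $\mathbb R$.

Suppose that $\det H_m\equiv0$. Analytic functions on $\mathbb R$ form an integral domain, so there is an analytic vector $c(t)\not\equiv0$ with $H_mc=0$. Then $c(t)^\top g_t(u)=0$ on $[0,1]^k$, and hence for all $u$. Extend the coordinates on $Y$ linearly to $\mathbb R^d$ and apply Proposition III.5. It gives $c(t)^\top g(\eta,u)=0$ for all $t$ and all $(\eta,u)\in Y\times\mathbb R^k$. So $c\equiv0$, a contradiction.

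Thus $\det H_m$ has finitely many zeros in each bounded interval. Suppose $\det H_m(T)\ne0$, and let $p$ be a polynomial of degree at most $m$ vanishing on $\mathcal R_c(T,x^0)$. The entries of $g_T$ are linearly independent, so $p(\bar x_T+\Theta_TBu+\eta)$ is the zero polynomial in $(\eta,u)$. Together with (5), taking all $m$ proves (12), and taking $m=1$ proves the last assertion. ∎

For example, suppose that $d\ge2$, the graph is strongly connected, the decay rates are distinct and $B\ne0$. Then $W_J=W$ has no zero row, so (6) gives $Y=\mathbb R^d$. The right side of (12) is then the whole state space, whatever the rank of $B$.

### C. Recovery of the network from one dose–response curve

Let $B=e_1$, and call the nodes $2,\dots,d$ *hidden*. Two distinct hidden nodes are *synchronized* if $x_i(t)=\epsilon x_j(t)$, with a fixed sign $\epsilon$, for all $t\ge0$ and all inputs. By Corollary III.4, a strongly connected network with distinct decay rates has no such pair.

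**Theorem III.7.** *Let $(D,W,x^0)$ be a strongly connected network with $d$ nodes and no synchronized pair. Let $(\tilde D,\tilde W,\tilde x^0)$ be any network of the form (1) with $\tilde d$ nodes. Both have input matrix $e_1$. Suppose that, for one $T>0$,*

$$
x_1(T;u)=\tilde x_1(T;u)
$$

*for all $u$ in a nonempty open interval. Then $\tilde d\ge d$. If $\tilde d=d$, there is a signed permutation matrix $Q$ with $Qe_1=e_1$ such that*

$$
\tilde D=QDQ^{-1},\qquad\tilde W=QWQ^{-1},\qquad\tilde x^0=Qx^0 .
$$

*Proof.* By analyticity, the equality holds for all real $u$. Since $f$ is bounded, $x_1(T;u)=u\int_0^Te^{-\alpha_1s}ds+O(1)$ as $u\to\infty$. Hence $\alpha_1=\tilde\alpha_1$ and $y_1(T;u)=\tilde y_1(T;u)$.

*Step 1: an auxiliary network.* Take the disjoint union of the two networks, and denote its stimulated nodes by $1$ and $\tilde1$. Add a node $0$ with decay rate $1$, initial state $0$ and no incoming edges. Give node $0$ the column $(0,We_1,\tilde We_1)$, set the columns of $1$ and $\tilde1$ to zero, and actuate node $0$ only. Hats will refer to this network.

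Equation (2) for the auxiliary network is equation (8) for the union, with $I=\{1,\tilde1\}$ and $v=\tanh\xi_0$. Propositions III.2 and III.1(2) therefore give

$$
y_1=y_{\tilde1}\quad\text{on }\hat\phi_T(\hat x^0)+\hat Y. \tag{13}
$$

In particular, $z_1=z_{\tilde1}$ for all $z\in\hat Y$.

Consider the classes on $\{\hat\phi_t(\hat x^0):t\in\mathbb R\}+\mathbb Re_0+\hat Y$. By Lemma II.2 and (3), each class satisfies $\hat W\mathbf 1_C\in\hat Y$. Node $0$ forms a class by itself.

*Step 2: the classes of the first network.* Choosing $\xi_0(t)=x_1(t)$ reproduces the hidden coordinates of any trajectory of the first network. By (4), two of its hidden nodes in the same class would be synchronized. So each class contains at most one of them.

If such a node $j$ is active, let $C_j$ be its class, with the sign of $j$ taken positive. The first-network block of $\hat W\mathbf 1_{C_j}$ is $We_j$, and that of $\hat We_0$ is $We_1$. Following paths out of node $1$, we find that every hidden node of the first network is active.

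*Step 3: matching.* Call a node $i$ of the first network *matched* if $z_i=\pm z_{i'}$ on $\hat Y$ for some node $i'$ of the second. Node $1$ is matched.

Suppose that $i$ is matched, $j$ is hidden and $W_{ij}\ne0$. Then $\hat W\mathbf 1_{C_j}$ has a nonzero entry at $i$, hence at $i'$. So $C_j$ contains a hidden node $\rho(j)$ of the second network, with some sign $\epsilon_j$, and $j$ is matched. Following paths into node $1$ backward defines $\rho$ on all hidden nodes. The classes $C_j$ are disjoint, so $\rho$ is injective and $\tilde d\ge d$.

Suppose now that $\tilde d=d$. Then $\rho(j)$ is the only hidden node of the second network in $C_j$. Put $\rho(1)=\tilde1$ and $\epsilon_1=1$. The relations $z_i=\epsilon_iz_{\rho(i)}$ on $\hat Y$, applied to $\hat We_0$ and to $\hat W\mathbf 1_{C_j}$, give

$$
W_{ij}=\epsilon_i\epsilon_j\tilde W_{\rho(i)\rho(j)}\qquad\text{for all }i,j.
$$

For hidden $j$, the $\hat D$-invariance of $\hat Y$ gives $\alpha_j=\tilde\alpha_{\rho(j)}$. The link at $t=0$ gives $x_j^0=\epsilon_j\tilde x^0_{\rho(j)}$.

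Finally, along $\hat\phi_t(\hat x^0)$ the difference $\delta=y_1-y_{\tilde1}$ now solves $\dot\delta=-\alpha_1\delta$. It vanishes at $T$ by (13), so $x_1^0=\tilde x_1^0$. ∎

**Remark III.8.** For $x^0=0$, both hypotheses are necessary for the conclusion $\tilde d\ge d$. One can delete the nodes that are unreachable from node $1$, delete those with no path to it, or merge a synchronized pair, without changing $x_1$.

**Remark III.9.** Sontag [14, Thm. 2] considers a scalar response that is analytic in $r$ parameters and in an input ranging over a connected manifold. He proves that almost every choice of $2r+1$ inputs separates all distinguishable parameters. Here $r=d^2+2d$. So when $\tilde d=d$, the interval in Theorem III.7 can be replaced by almost any $2d^2+4d+1$ doses.

## IV. Comments and an example

*Effective dimension.* By analyticity, (10) and (12) remain true when $u$ is restricted to any nonempty open set, so weak inputs suffice. Suppose that $u$ is drawn from a compactly supported density. A nonconstant analytic function takes each value on a null set only. For canonical $B$, the covariance matrix of $x(T;u)$ therefore has range exactly $\operatorname{Im}B+Y$.

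This is compatible with the $k$-dimensional approximation in [1], since the additional directions may be very thin when $T$ or $u$ is small. We give no lower bound on their size, and Theorem III.7 makes no claim about noisy data.

*General input matrices.* The equality $\operatorname{Zar}\mathcal R_c=\operatorname{Zar}\mathcal R$ does not extend to all $B$. If $W=0$, the two sets are $\bar x_T+\Theta_T\operatorname{Im}B$ and $\bar x_T+K$. By (5) and (12), at non-exceptional horizons this passive linear part is the only possible source of a difference.

*A star network.* Let $D=\mathrm{Id}$, $x^0=0$ and $B=e_1$. For $j\ge2$, let $W_{j1}=w_j\ne0$ and $W_{jj}=c\ne0$, and let all other weights be zero. With linear activation, constant inputs reach a line and time-varying inputs reach a plane.

With tanh, Remark II.4 first gives $We_1\in Y$. It then adds the signed indicator of each group of leaves sharing a value of $|w_j|$, and stops. So for every $T>0$, the curve $\mathcal R_c(T,0)$ has a Zariski closure of dimension

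$$
1+\#\{|w_2|,\dots,|w_d|\}.
$$

This equals $d$ when the magnitudes are distinct.

## V. Concluding remarks and open questions

For tanh networks with directly actuated nodes, constant inputs at a single horizon obey exactly the same polynomial constraints as arbitrary inputs, and all of these constraints follow from affine ones.

Two questions remain. First, we do not know whether exceptional horizons actually occur in Theorem III.6. Second, our proofs use the periodic row of poles of tanh. They do not cover the algebraic activation of the MINDy models in [1], or smooth approximations of ReLU.

## Appendix A. Classes and orbits

### A. Proof of Lemma II.2

Let $E$ be the span of the signed indicators of the classes on $y+U$. Since tanh is odd, $S(y,U)\subset E$.

Choose $\kappa\in U$ at which none of the forms $z_j$, $z_i\pm z_j$ vanishes unless it vanishes on $U$. Then $y+\mathbb R\kappa$ has the same classes as $y+U$, and

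$$
f(y+\tau\kappa)=\text{const}+\sum_C\tanh(a_C+b_C\tau)\,\mathbf 1_C .
$$

We choose the sign of each $\mathbf 1_C$ so that $b_C>0$. The pairs $(a_C,b_C)$ are then distinct.

The point $\tau_C=(\mathrm i\pi/2-a_C)/b_C$ is a pole of the term indexed by $C$. Suppose it is also a pole of a term $C'\ne C$. Comparing imaginary parts shows that $b_{C'}/b_C$ is an odd integer, and comparing real parts shows that this integer is not $1$. So the residue at $\tau_C$ is $\mathbf 1_C/b_C$ plus a combination of indicators with $b_{C'}>b_C$. By triangularity, the residues span $E$.

A linear form vanishing on $S(y,\mathbb R\kappa)$ is constant on $f(y+\tau\kappa)$ for real $\tau$, hence for complex $\tau$. It therefore vanishes on all residues. Thus $E\subset S(y,\mathbb R\kappa)\subset S(y,U)$. This proves part 1, and the case $U=\mathbb R\kappa$ gives part 2.

For part 3, each of the finitely many analytic functions $g_i\pm g_j$ either vanishes identically or has a nowhere dense zero set. Take $p$ outside these nowhere dense sets. ∎

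### B. Proof of Proposition III.1

Let $\mathcal O$ be the set of points obtained from $(0,x^0)$ by following finitely many fields $X_\xi$, $\xi\in K$, for positive or negative times. By the orbit theorem [15] in the analytic category, $\mathcal O$ is a connected immersed analytic submanifold to which each $X_\xi$ is tangent. It contains $(t,\bar x_t)$ for all $t$.

Let $L$ be the space of vectors $v\in\mathbb R^d$ such that the constant field $(0,v)$ is tangent to $\mathcal O$ everywhere. We claim that $Y\subset L$.

Fix $(t,y)\in\mathcal O$, $v\in L$ and $\xi\in K$, and consider the analytic function

$$
s\mapsto F_\xi(y+sv)-F_0(y)=-sDv+W[f(y+sv+\xi)-f(y)].
$$

Its value at $0$ is the field $X_\xi-X_0$. Its derivatives at $0$ are the iterated brackets of $(0,v)$ with $X_\xi$. All of these are tangent to $\mathcal O$ at $(t,y)$, so every value of the function is tangent there.

Dividing by $s$ and letting $s\to\infty$ shows that $Dv$ is tangent. Hence $DL\subset L$, and $WS(y,K+L)$ is tangent to $\mathcal O$ at $(t,y)$.

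Let $M$ be the projection of $\mathcal O$ to $\mathbb R^d$, and let $C$ be a class on $M+K+L$. By parts 1 and 3 of Lemma II.2, $W\mathbf 1_C$ is tangent to $\mathcal O$ on a dense subset. By continuity, $W\mathbf 1_C\in L$. Since tanh is odd, $S(\bar x_t,K+L)$ lies in the span of these indicators. So $L$ satisfies (3), which proves the claim.

Under the hypothesis of part 1, the composition of $P$ with any sequence of flows is an analytic function of the durations with zero Taylor series. Hence $P=0$ on $\mathcal O$. For $v\in Y\subset L$, all derivatives $\partial_v^nP$ then vanish on $\mathcal O$. Therefore $P(t,\bar x_t+v)=0$.

For part 2, put $P^*(t,y)=P(\phi_{T-t}(y))$. This function vanishes at $(t,y(t))$ for $0\le t\le T$ and every step function $\xi$, as one sees by setting $\xi=0$ after time $t$. Differentiating with respect to the step durations at zero shows that $P^*$ satisfies the hypothesis of part 1. Now take $t=T$. ∎

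## Appendix B. Proof of Proposition III.2

Put $z=\theta(t)/\theta(T)$ and $\zeta=u\theta(T)$. The inverse change of time,

$$
t=h(z)=-\alpha^{-1}\log\big(1-(1-e^{-\alpha T})z\big),
$$

is holomorphic near $[0,1]$. Equation (7) becomes

$$
\frac{dy}{dz}=h'(z)\Big[F(h(z),y)+\sum_{j\in I}G_j\tanh(y_j+\zeta z)\Big]. \tag{14}
$$

It suffices to treat signals $v$ equal to $(-1)^l$ on $[h(s_l),h(s_{l+1}))$, where $0=s_0<\dots<s_p=1$ are rational. Indeed, the primitive of any measurable $v$ with $|v|\le1$ is a uniform limit of primitives of such signals. Gronwall's lemma then gives convergence of the solutions of (8). We fix such a signal.

*Step 1: admissible contours.* Consider $\zeta\in\mathbb C$ and a polygonal path $\Pi$ with successive vertices

$$
0=z_0,\ z_0',\ z_1,\ z_1',\ \dots,\ z_{p-1}',\ z_p=1,
$$

where consecutive vertices may coincide. Call $(\zeta,\Pi)$ *$\varepsilon$-admissible* if the following conditions hold.

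- (a) There are reals $0=\sigma_0\le\dots\le\sigma_p=1$ with $|z_l-\sigma_l|\le\varepsilon$ and $|z_l'-\sigma_l|\le\varepsilon$.
- (b) $\operatorname{Im}(\zeta z)\in\pi\mathbb Z$ on each nondegenerate edge $[z_l,z_l']$.
- (c) $(-1)^l\operatorname{Re}(\zeta z)\ge1/\varepsilon$ on each nondegenerate edge $[z_l',z_{l+1}]$.

We claim that, for small $\varepsilon$, the solution of (14) continues along $\Pi$. Moreover, it stays within $O(\varepsilon)$ of the solution of (8) whose signal is $(-1)^l$ on $[h(\sigma_l),h(\sigma_{l+1}))$. The constants are uniform over admissible pairs.

All solutions of (8) with $|v|\le1$ stay in a fixed real ball. Choose $0<\delta<\pi/4$ so that $h'$, $F(h(z),y)$ and the $P_r$ are holomorphic and bounded, with bounded derivatives, for $z$ within $\delta$ of $[0,1]$ and $y$ within $\delta$ of that ball. We use two elementary facts:

$$
|\tanh w|\le1\quad\text{if }\operatorname{dist}(\operatorname{Im}w,\pi\mathbb Z)\le\pi/4, \tag{15}
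$$

$$
\tanh w=\pm1+O(e^{-2|\operatorname{Re}w|})\quad\text{as }\operatorname{Re}w\to\pm\infty. \tag{16}
$$

Suppose $y$ is in the $\delta$-neighborhood of the ball. On $[z_l,z_l']$, the right side of (14) is bounded by (b) and (15), so $y$ changes by $O(\varepsilon)$.

Next, parametrize both $[z_l',z_{l+1}]$ and $[\sigma_l,\sigma_{l+1}]$ affinely by $[0,1]$. By (a), (c) and (16), equation (14) on the first segment and equation (8) on the second have right sides that differ by $O(\varepsilon)$.

Gronwall's lemma on the $2p$ successive edges gives the claimed estimate. For small $\varepsilon$, that estimate keeps $y$ in the $\delta$-neighborhood, so no pole is met. This proves the claim.

*Step 2: a continuous family of contours.* Let $n$ be a large integer such that all $ns_l$ are integers, and put $a=\sqrt n$. Let $\Gamma$ be the polygonal path

$$
0\to a\to a+\mathrm i\pi ns_1\to-a+\mathrm i\pi ns_1\to-a+\mathrm i\pi ns_2\to\dots\to(-1)^{p-1}a+\mathrm i\pi n .
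$$

We move $\zeta$ in two stages. Unused vertices of $\Pi$ are placed at $1$.

In the first stage, $\zeta$ moves along the segment from $a+\pi ns_1$ to $a+\mathrm i\pi ns_1$, and $\Pi$ is the path $0\to a/\zeta\to1$. Here $|\zeta|\ge\pi ns_1/\sqrt2$, and $\operatorname{Re}(\zeta z)\ge a$ on the second edge.

In the second stage, $\zeta$ follows the rest of $\Gamma$, and $\zeta\Pi$ is the part of $\Gamma$ from $0$ to $\zeta$. For a vertex $w$ of this part, put $\sigma=\operatorname{Im}w/\operatorname{Im}\zeta\in[0,1]$. Then

$$
\Big|\frac w\zeta-\sigma\Big|=\frac{|\operatorname{Re}w-\sigma\operatorname{Re}\zeta|}{|\zeta|}\le\frac{2a}{\pi ns_1}.
$$

Thus the pairs $(\zeta,\Pi)$ vary continuously, and all are $\varepsilon$-admissible with $\varepsilon=O(n^{-1/2})$. Initially, $\zeta$ is real and $\Pi=[0,1]$. At the end, $|\zeta|\ge\pi n$ and $\sigma_l=s_l$.

*Step 3: continuation of the identity.* For each pair in the family, the endpoint of the solution along the fixed path $\Pi$ is holomorphic in the parameter near $\zeta$. This germ is unchanged by a small deformation of $\Pi$ with fixed ends. The germs therefore form an analytic continuation of $\zeta\mapsto y(T;\zeta/\theta(T))$.

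By Step 1, their values remain in the region where the $P_r$ are holomorphic. So (9) persists along the continuation. At its end, the value of $y$ is $y_v(T)+O(n^{-1/2})$. Dividing (9) by $u^m$ and letting $n\to\infty$ gives $P_m(y_v(T))=0$. ∎

## Appendix C. Proof of Proposition III.5

It suffices to treat the coefficients with $|\mu|=m$. By (4), their terms can then be deleted from the identity, and induction on $m$ applies.

Let $B_j$ be the rows of $B$. Choose $u_0\in\mathbb R^k$ at which none of the nonzero forms among $B_j$ and $B_i\pm B_j$ vanishes. Such vectors are dense. So it is enough to prove that

$$
P_*(t,y)=\sum_{|\mu|=m}P_\mu(t,y)u_0^\mu
$$

vanishes for $y\in\bar x_t+Y$. Put

$$
b=Bu_0,\qquad\kappa(t)=e^{-tD}b,\qquad F_+(y)=-Dy+W\lim_{\tau\to+\infty}f(y+\tau b).
$$

The field $F_+$ is analytic and complete. Replacing $b$ by $\kappa(t)$ does not change it.

*Step 1: two kinds of moves.* We define two moves from a point $(t,y)\in\mathbb R\times\mathbb R^d$.

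- A *drift* follows $\partial_t+F_+\cdot\nabla_y$ for any real time.
- A *jump* goes to $(t,y+sWr)$, where $s\in\mathbb R$ and
$$
r=\frac1{2\pi\mathrm i}\oint_\gamma f(y+\tau\kappa(t))\,d\tau .
$$
Here $\gamma$ is a polygonal loop based at $0$. It must avoid the poles of $\tau\mapsto f(y'+\tau\kappa(t))$ for every $y'$ on the segment $[y,y+sWr]$.

The entry $r_j$ is an integer multiple of $1/\kappa_j(t)$, or zero if $\kappa_j(t)=0$. So $r$ is real, and the integral keeps the same value for all $y'$ in a complex neighborhood of the segment.

Let $\mathcal M$ be the set of points reached from $(0,x^0)$ by finitely many moves.

*Step 2: $P_*$ vanishes on $\mathcal M$.* Fix a finite sequence of moves. By Dirichlet's simultaneous approximation theorem, there is a sequence $\omega\to+\infty$ such that

$$
\omega\Theta_tb\to0\pmod{\pi\mathbb Z^d} \tag{17}
$$

at each of the finitely many times $t$ where a move begins or ends.

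Take the complex constant input $u=\mathrm i\omega u_0$, and put $a=\omega^{1/3}$. Uniformly for bounded real $t$ and $|\tau|\le a$,

$$
\xi\Big(t+\frac\tau{\mathrm i\omega}\Big)=\mathrm i\omega\Theta_tb+\tau\kappa(t)+o(1). \tag{18}
$$

We show that each move is reproduced, up to $o(1)$, by continuing (2) along a path in complex time, provided the starting state is correct up to $o(1)$.

For a drift from time $t_0$ to time $t_1$, use the path

$$
t_0\ \to\ t_0+\frac a{\mathrm i\omega}\ \to\ t_1+\frac a{\mathrm i\omega}\ \to\ t_1 .
$$

On the first and last edges, (15), (17) and (18) bound the right side of (2) as long as $y$ stays near the corresponding real state. These edges have length $o(1)$, so $y$ changes by $o(1)$.

On the middle edge, $\operatorname{Re}\xi_j=a\kappa_j(t)+o(1)$ when $b_j\ne0$, and $\xi_j=0$ otherwise. By (16), the right side of (2) tends to $F_+$ uniformly on a complex neighborhood of the real drift trajectory. Gronwall's lemma gives the claim for drifts.

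For a jump at time $t$, use the path $t+\tau/(\mathrm i\omega)$ with $\tau\in\gamma$. By (17), (18) and the $\mathrm i\pi$-periodicity of tanh,

$$
\frac{dy}{d\tau}=\frac1{\mathrm i\omega}\big[-Dy+Wf(y+\tau\kappa(t))+o(1)\big],
$$

uniformly for $\tau\in\gamma$ and $y$ in a fixed complex neighborhood of the jump segment. During one turn, $y$ varies by $O(1/\omega)$. Its net change over the turn is therefore

$$
\frac{2\pi}\omega\big(Wr+o(1)\big),
$$

with a uniform error. Make $\lfloor|s|\omega/(2\pi)\rfloor$ turns, reversing the orientation if $s<0$. The accumulated error is $o(1)$. So $y$ stays in the neighborhood and is displaced by $sWr+o(1)$.

It remains to use the identity. The Taylor coefficients at $t=0$ of $P(t,y(t;u),u)$ are polynomials in $u$ that vanish on $\mathbb R^k$. Hence the identity holds near $t=0$ for complex $u$ as well. Along the concatenated path, $(t,y)$ stays within $o(1)$ of a fixed real ball, near which the $P_\mu$ are holomorphic. The identity thus persists along the path. Dividing by $(\mathrm i\omega)^m$ and passing to the limit gives $P_*=0$ at the end of the moves.

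*Step 3: invariance under switching.* Let $\mathcal I$ be the set of analytic functions on $\mathbb R\times\mathbb R^d$ that vanish on $\mathcal M$. We claim that $X_\xi\mathcal I\subset\mathcal I$ for every $\xi\in K$.

Let $R\in\mathcal I$ and $(t,y)\in\mathcal M$. Drifts give

$$
\partial_tR+F_+\cdot\nabla_yR=0\quad\text{at }(t,y). \tag{19}
$$

A loop around a single pole of $f(y+\tau\kappa(t))$ permits all sufficiently small jumps, with $r$ equal to the residue there. By part 2 of Lemma II.2,

$$
\nabla_yR(t,y)\perp WS(y,\mathbb R\kappa(t)). \tag{20}
$$

We now compare $\mathbb R\kappa(t)$ with $K$, which contains it. If $\kappa_j(t)=0$, then $B_j=0$, so $z_j=0$ on $K$. For $t$ outside a finite set, an equality $\kappa_i(t)=\epsilon\kappa_j(t)\ne0$ with $\epsilon=\pm1$ forces $\alpha_i=\alpha_j$ and $b_i=\epsilon b_j$. Then $B_i=\epsilon B_j$, so $z_i=\epsilon z_j$ on $K$.

For such $t$, the sets $y+\mathbb R\kappa(t)$ and $y+K$ have the same classes. Hence $S(y,\mathbb R\kappa(t))=S(y,K)$. Since $F_\xi(y)-F_+(y)\in WS(y,K)$, equations (19) and (20) give $X_\xi R(t,y)=0$. Short drifts show that points with such $t$ are dense in $\mathcal M$. This proves the claim.

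By Step 2, $P_*\in\mathcal I$. So every function $X_{\xi_1}\cdots X_{\xi_p}P_*$ vanishes at $(0,x^0)$, and Proposition III.1(1) completes the proof. ∎
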